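# Global Stability of Cognitive Hierarchy Day-to-day Network Flow Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Travelers who anticipate one another's route switches can keep a network away from user equilibrium. For the cognitive hierarchy dynamics of Shen et al. (2025), stability has been established only locally and for at most three reasoning levels. We study global stability for any number $m$ of levels, assuming that the route cost Jacobian is symmetric and positive semidefinite. For the Network Tatonnement Process version, we give an explicit condition for global asymptotic stability that allows unused routes and imperfect prediction. Under perfect prediction, the threshold on the normalized cost sensitivity that guarantees global stability on all such networks is exactly $1$ for $m=2$. In general it lies between $m^{-3/2}$ and $(36+o(1))m^{-3/2}$, although the local threshold at interior states is $2$ for every $m$. The worst-case threshold on the predicted sensitivity at which non-equilibrium fixed points appear is $(2\pi+o(1))/(m\ln m)$. The counterexamples for large $m$ use non-separable costs. For the Logit version with a correctly predicted dispersion parameter, we give a global convergence condition independent of $m$.

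**Keywords:** day-to-day traffic dynamics; cognitive hierarchy; global stability; Lyapunov function; multiple equilibria

## 1 Introduction

A day-to-day model supports the use of user equilibrium if its flows reach equilibrium from arbitrary initial conditions. This question is well understood for travelers who only react to past costs. The discrete Network Tatonnement Process (NTP) of Friesz et al. (1994) is a gradient projection method (Goldstein, 1964) for the potential of Beckmann et al. (1956). Convergence is also known for classes with different inertia patterns (Zhou et al., 2020) and for Logit averaging (see Bagchi and Boyles, 2026).

Less is known when travelers anticipate each other. He and Peeta (2016) studied a continuous-time model in which everyone thinks one step ahead. One-step anticipation resembles the extragradient method (Korpelevich, 1976), and Reddi et al. (2025) obtained local convergence results for deeper recursive gradient play. In these works all participants reason to the same depth.

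Shen et al. (2025) let different depths coexist, following the Cognitive Hierarchy (CH) theory of Camerer et al. (2004). Their main stability results for the resulting CH-NTP dynamic are Propositions 3 and 4 of their arXiv version. These are local criteria at the deterministic user equilibrium (DUE), for at most three levels under perfect prediction and two levels under imperfect prediction. Both assume that every projection gives positive flows. Because the dynamic can have other fixed points, the authors regarded global analysis as intractable. We know of no later global result for their model.

This paper provides the global analysis for $m$ levels under their cost assumption. Let $\eta$ be the travelers' cost sensitivity multiplied by the largest cost curvature, as defined in Section 2. Under perfect prediction, we find three different thresholds.

| Property, required on all admissible networks | Threshold for $\eta$ |
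|---|---|
| Local stability when every class uses every route | $2$ |
| Every fixed point is a DUE | $1$ for $m=2$; $(2\pi+o(1))/(m\ln m)$ for large $m$ |
| Global asymptotic stability of the DUE set | $1$ for $m=2$; of order $m^{-3/2}$ for large $m$ |

The first row is a routine extension of Shen et al. (2025). The other two are the main results. They show that the depth of reasoning, which has no effect on the local criterion, governs the global behavior.

The logarithm in the second row comes from the Menshov–Rademacher phenomenon for orthogonal series (Kashin and Saakyan, 1989; Chobanyan et al., 2006). We borrow the classical use of a Hilbert matrix as the extremal example. The constant $1/\pi$ in our maximal inequality is familiar from triangular truncation (Angelos et al., 1992). Convergence to a single point follows the standard Łojasiewicz argument (Absil et al., 2005).

Section 2 recalls the model. Sections 3 and 4 treat the CH-NTP and CH-Logit dynamics, and Section 5 concludes. The longer proofs are in the appendices.

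## 2 Modeling Framework

### 2.1 Setups

Each origin–destination (OD) pair $w$ has a finite route set and a demand $d_w>0$. Let $\Gamma$ be the OD–route incidence matrix, $\Omega_p=\{x\ge0:\Gamma x=pd\}$ and $\Omega=\Omega_1$. There are $m\ge2$ classes $k=0,\dots,m-1$, with proportions $p^k>0$ summing to one. A *state* consists of class flows $x^k\in\Omega_{p^k}$, and its aggregate is $x=\sum_kx^k$. The following is assumed throughout.

**Assumption 1.** The route cost function $c$ is continuously differentiable on $\Omega$, and its Jacobian $\nabla c$ is symmetric and positive semidefinite.

Let $Q$ be the orthogonal projection onto $\ker\Gamma$. Put $g=Qc$ and $L=\max_\Omega\|Q\,\nabla c\,Q\|$, and suppose $L>0$. Norms are Euclidean or spectral unless indicated.

The cost has a convex potential $Z$, the Beckmann function. Its set of minimizers $X^*$ on $\Omega$ is the set of DUE flows. For $x,y\in\Omega$, integration along the segment gives a symmetric matrix $H$ with $0\preceq H\preceq LI$ such that

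$$g(y)-g(x)=H(y-x),\qquad Z(y)\le Z(x)+\langle g(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{1}$$

We call a state a DUE if its aggregate lies in $X^*$. The *DUE set* is the set of these states.

### 2.2 Flow update rules

Class $k$ predicts tomorrow's aggregate flow to be $\boldsymbol\pi^k$ and updates by

$$x^{k,+}=(1-\alpha)x^k+\alpha P_{\Omega_{p^k}}\big[x^k-\gamma c(\boldsymbol\pi^k)\big].$$

Here $P$ is the Euclidean projection, $\alpha\in(0,1]$ and $\gamma>0$.

### 2.3 Cognitive hierarchy levels

Class $k$ believes that a fraction $q_k^h=p^h/\sum_{j<k}p^j$ of the travelers has level $h<k$, and that they use parameters $\hat\alpha\in(0,1]$ and $\hat\gamma>0$. Thus $\boldsymbol\pi^0=x$ and

$$\boldsymbol\pi^k=(1-\hat\alpha)x+\hat\alpha\sum_{h<k}P_{\Omega_{q_k^h}}\big[q_k^hx-\hat\gamma c(\boldsymbol\pi^h)\big].$$

This is the CH-NTP dynamic of Shen et al. (2025). Its fixed points are called mixed prediction-based equilibria (MPE). *Perfect prediction* means $(\hat\alpha,\hat\gamma)=(\alpha,\gamma)$. We write

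$$a=\alpha\gamma,\qquad \hat a=\hat\alpha\hat\gamma,\qquad \eta=aL,\qquad\hat\eta=\hat aL.$$

## 3 CH-NTP Dynamic

For $y\ge0$, let $C(y)=\{v\in\ker\Gamma:v\ge-y\}$, and let $\Pi_y$ be the projection onto $C(y)$. It is characterized by

$$\langle \Pi_y(z)-z,\;v-\Pi_y(z)\rangle\ge0\quad\text{for all }v\in C(y).\tag{2}$$

With $g_k=g(\boldsymbol\pi^k)$, the dynamic becomes

$$x^{k,+}=x^k+av^k,\qquad v^k=\Pi_{x^k/\gamma}(-g_k),\qquad \boldsymbol\pi^k=x+\hat a\sum_{h<k}\Pi_{q_k^hx/\hat\gamma}(-g_h).\tag{3}$$

Absolute values, maxima and suprema of vectors are taken coordinatewise.

**Lemma 1.** Let $y\ge0$ and $v=\Pi_y(z)$.

(i) If $0\le y'\le y$ and $v'=\Pi_{y'}(z)$, then $v-v'\in C(y-y')$ and $\langle v',v-v'\rangle\ge0$. In particular, $\|v-v'\|^2\le\|v\|^2-\|v'\|^2$.

(ii) If $y=\sum_ky^k$ with $y^k\ge0$, then every $u\in C(y)$ is a sum of vectors $u^k\in C(y^k)$ with $\sum_k|u^k|=|u|$. In particular, $\sum_k\|u^k\|^2\le\|u\|^2$.

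(iii) $\big\|\sup_{0<q\le1}|\Pi_{qy}(z)|\big\|\le5\|v\|$.

*Proof.* See Appendix A. ∎

We measure disequilibrium by

$$u=\Pi_{x/\hat\gamma}(-g_0),\qquad G=-\langle g_0,u\rangle\ge\|u\|^2.$$

Both vanish exactly when $x\in X^*$. Put $\Delta_k=g_k-g_0$. By (1), (3), Lemma 1(i) and the nonexpansiveness of projections,

$$\|\Delta_k\|\le\hat\eta\sum_{h<k}(\|u\|+\|\Delta_h\|).$$

Induction then gives

$$\|\Pi_{x/\hat\gamma}(-g_k)\|\le\|u\|+\|\Delta_k\|\le(1+\hat\eta)^k\|u\|.\tag{4}$$

### 3.1 Local stability

**Proposition 1.** Consider a DUE with aggregate $x^*$ at which every class has positive flow on every route. Let $\beta_i$ be the eigenvalues of $Q\nabla c(x^*)Q$ on $\ker\Gamma$. This DUE is locally stable if

$$\Big|1-\frac a{\hat a}\big(1-(1-\hat a\beta_i)^m\big)\Big|<1\quad\text{for all }i.$$

Under perfect prediction, the condition is $0<a\beta_i<2$.

*Proof.* Near this state no nonnegativity constraint is active. With $T(x)=x-\hat ag(x)$, Eq. (3) gives $\boldsymbol\pi^k=T^k(x)$ and $x^+=x+(a/\hat a)(T^m(x)-x)$. The Jacobian of this map at $x^*$ is symmetric and has the displayed eigenvalues, so the map is a local contraction. Each class moves by $O(\|x-x^*\|)$ per day. Its total displacement is therefore at most a constant times the initial error, and the constraints remain inactive. ∎

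### 3.2 Global stability

#### 3.2.1 A Lyapunov function

We say that the dynamic has the *descent property* if there is $\sigma>0$ such that $Z(x^+)\le Z(x)-\sigma G$ in every state. Let $e(x)=Z(x)-\min_\Omega Z$.

**Lemma 2.** Suppose that the descent property holds.

(i) Every MPE is a DUE, the DUE set is globally asymptotically stable, and $e(x^{(t)})=O(1/t)$.

(ii) Suppose also that $\operatorname{dist}(x,X^*)\le C_0\,e(x)^\vartheta$ on $\Omega$ for some $C_0$ and $\vartheta\in(0,\frac12]$. Then every trajectory of class flows converges to a single DUE, and every DUE is locally stable.

*Proof.* See Appendix B. ∎

The extra hypothesis in (ii) holds with $\vartheta=\frac12$ if $Q\nabla c(x^*)Q$ is positive definite on $\ker\Gamma$ at some $x^*\in X^*$. It also holds for polynomial costs, such as the standard BPR functions. This follows from the Łojasiewicz inequality: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^N\le C|f_1|$ for some $N$ and $C$ (Bochnak et al., 1998, Corollary 2.6.7).

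#### 3.2.2 An arbitrary number of levels

Define

$$B=\Big(\sum_{k=1}^{m-1}\big[(1+\hat\eta)^k-1\big]^2\Big)^{1/2},\qquad\lambda=\min\{B,\hat\gamma/\gamma\},\qquad\kappa=1-\frac{m\eta}2.$$

**Proposition 2.** For any network and proportions, the descent property holds with $\sigma=a\lambda\delta/\kappa$ if

$$\delta:=\kappa-\max\{\kappa,1-\kappa\}B-\frac{(B-\lambda)^2}{4\lambda}>0.\tag{5}$$

When $\hat\gamma\ge B\gamma$, this condition is equivalent to

$$B<1\quad\text{and}\quad m\eta(1+B)<2.\tag{6}$$

Under perfect prediction, it holds whenever $\eta\le m^{-3/2}$. For $m=3$, it holds whenever $\eta\le1/3$.

*Proof.* See Appendix C. ∎

**Remark 1.** Condition (5) does not involve the proportions, and it does not require positive route flows or a unique DUE. The MPE do not depend on $\alpha$ or $\gamma$. Taking $\gamma$ small in (6) therefore shows that $B<1$ alone excludes non-DUE MPE. For $m=2$, this condition is $\hat\eta<1$.

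#### 3.2.3 Perfect prediction when $m=2$

Let $\eta^{\rm st}_m$ be the supremum of the numbers $\bar\eta$ with the following property: under perfect prediction, $\eta<\bar\eta$ implies global asymptotic stability of the DUE set for all networks, costs and proportions with $m$ levels.

**Proposition 3.**

(i) For $m=2$ and perfect prediction, $\eta<1$ implies the descent property with $\sigma=a(1-\eta)^2/6$.

(ii) For every $m\ge2$ and all proportions and behavioral parameters, there is a network of two parallel links with affine costs that has $\hat\eta=1$ and a non-DUE MPE.

Consequently, $\eta_2^{\rm st}=1$.

*Proof.* See Appendix D. ∎

Example 1 of Shen et al. (2025) already describes non-DUE MPE on two links. Part (ii) locates them at the endpoint of the convergence range.

#### 3.2.4 Loss of stability for many levels

**Proposition 4.** Fix $C>36$. For all sufficiently large $m$ and all behavioral parameters with perfect prediction, the following hold.

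(i) For every choice of proportions, there is a network with three OD pairs, affine costs and $\eta\le Cm^{-3/2}$ in which the DUE set is unstable.

(ii) For suitable proportions, there is a network with three OD pairs, smooth costs and $\eta\le Cm^{-3/2}$ that has a trajectory whose aggregate flow is periodic and nonconstant.

In both cases the aggregate DUE is unique and strictly positive, and it satisfies the eigenvalue condition of Proposition 1. Together with Proposition 2,

$$m^{-3/2}\le\eta_m^{\rm st}\le(36+o(1))\,m^{-3/2}.$$

*Proof.* See Appendix E. ∎

**Remark 2.** In these examples, some classes cannot switch any further within some OD pairs, while the higher classes predict that they will. Positive aggregate flows therefore cannot replace positive class flows in the local criterion.

### 3.3 Analyses of non-DUE MPE

Let $\eta_m^{\rm eq}$ be the infimum of $\hat\eta$ over all $m$-level instances that have a non-DUE MPE. Remark 1 and Proposition 3(ii) give $\eta_2^{\rm eq}=1$.

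**Proposition 5.** As $m\to\infty$,

$$\eta^{\rm eq}_m=\frac{2\pi+o(1)}{m\ln m}.$$

The same asymptotic formula holds if only affine costs and perfect prediction are allowed.

*Proof.* See Appendix F. ∎

**Remark 3.** For large $m$, the networks in Proposition 4 lie below this threshold, so all their MPE are DUE. In the worst case, persistent oscillation thus sets in before additional equilibria do.

## 4 CH-Logit Dynamic

Let $\Phi(z)\in\Omega$ be the Logit loading of a cost vector $z$ with dispersion parameter $\theta>0$. Suppose that travelers predict $\theta$ correctly. With $y_k=\Phi(c(\boldsymbol\pi^k))$ and $\boldsymbol\pi^0=x$, the CH-Logit dynamic of Shen et al. (2025) is

$$x^{k,+}=(1-\alpha)x^k+\alpha p^ky_k,\qquad\boldsymbol\pi^k=(1-\hat\alpha)x+\hat\alpha\sum_{h<k}q_k^hy_h.$$

The stochastic user equilibrium $x^\star$ is the unique minimizer on $\Omega$ of $V=Z+S$, where $S(x)=\theta^{-1}\sum_rx_r\ln x_r$ (Fisk, 1980). Put $\Lambda=\frac12\theta L\max_wd_w$.

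**Proposition 6.** Suppose that $\varrho:=1-(\alpha+2\hat\alpha)\Lambda>0$. Then, for every $m$ and all proportions,

$$V(x^+)-V(x^\star)\le(1-\alpha\varrho)\big(V(x)-V(x^\star)\big),$$

and the state $(p^kx^\star)_k$ is globally asymptotically stable.

*Proof.* See Appendix G. ∎

## 5 Conclusions and Future Research

Under Assumption 1, both cognitive hierarchy dynamics are globally stable in explicit parameter ranges, for any number of levels. For CH-NTP with perfect prediction, the range is exact for two levels and has the correct order for many levels. The onset of non-DUE fixed points is determined with its asymptotic constant.

Several questions remain. We have not determined the constant in the $m^{-3/2}$ law, and for three levels we know only that $1/3\le\eta_3^{\rm st}\le1$. The thresholds are worst cases. The examples for large $m$ use non-separable costs, and those in Propositions 4(ii) and 5 use very unequal proportions. Particular networks may tolerate much larger sensitivities. We do not claim that the CH-Logit condition is sharp.

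## Appendix A. Proof of Lemma 1

All statements separate over OD pairs, so we consider one pair.

(i) The projection has the form $v_r=\max\{z_r-t,-y_r\}$, where $t$ is any number that makes the entries sum to zero. Replacing $y$ by $y'\le y$ can only increase that sum. The threshold for $v'$ can therefore be taken to be $t+\tau$ with $\tau\ge0$, and then

$$v'_r=\max\{v_r-\tau,-y'_r\}.\tag{A.1}$$

Thus $v'=\Pi_{y'}(v)$, and (2) with test point $0$ gives $\langle v',v-v'\rangle\ge0$. Also,

$$v_r-v'_r=\min\{\tau,v_r+y_r'\}\ge-(y_r-y_r').$$

(ii) Assume $u\ne0$. If $u_r<0$, put $u_r^k=u_ry_r^k/y_r\ge-y_r^k$. If $u_r\ge0$, put $u_r^k=\lambda_ku_r$, where

$$\lambda_k=\sum_{j:u_j<0}u_j^k\Big/\sum_{j:u_j<0}u_j.$$

The $\lambda_k$ are nonnegative and sum to one, and the entries of each $u^k$ sum to zero. These vectors have the required properties.

(iii) Number the routes so that $y_1\ge y_2\ge\cdots$. Let $A_i$ be the mean of the $i$ largest numbers $|v_r|$. We claim that $v'=\Pi_{qy}(z)$ satisfies $|v_i'|\le|v_i|+2A_i$.

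By (A.1), $v_i'\le|v_i|$. It remains to consider $v_i'=-s$ with $s>|v_i|+A_i$. Then (A.1) gives $\tau\ge s-|v_i|>A_i$ and $qy_i\ge s$. Hence $v'$ has fewer than $i$ positive entries, and their sum is at most $iA_i$. For $j\le i$ we have $qy_j\ge s$, so $v'_j\le|v_j|+|v_i|-s$. Therefore

$$0=\sum_rv_r'\le2iA_i+i(|v_i|-s),$$

which proves the claim. Hardy's inequality, $\sum_iA_i^2\le4\|v\|^2$, gives the result. ∎

## Appendix B. Proof of Lemma 2

Inequality (2) for $u$ gives

$$-\langle g_0,v\rangle\le G+\sqrt G\,\|v\|\quad\text{for all }v\in C(x/\hat\gamma).\tag{B.1}$$

Take $v=(x^*-x)/\hat\gamma$, where $x^*$ is the point of $X^*$ nearest to $x$. By convexity,

$$e\le\hat\gamma G+\sqrt G\operatorname{dist}(x,X^*).\tag{B.2}$$

The descent property also gives $G\le e/\sigma$.

(i) At an MPE, descent forces $G=0$. Since $G$ and the distance are bounded, (B.2) gives $e\le C_1\sqrt G$. Writing $e_t=e(x^{(t)})$, we get $e_{t+1}\le e_t-\sigma e_t^2/C_1^2$, and hence $e_t\le C_1^2/(\sigma t)$. The function $e$ is continuous on the compact state space, is nonincreasing along trajectories, and vanishes exactly on the DUE set. This proves global asymptotic stability.

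(ii) Let $\bar v=\Pi_{x^k/\gamma}(-g_0)$ and $\rho=\min\{1,\gamma/\hat\gamma\}$. Then $\rho\bar v\in C(x/\hat\gamma)$ and $\|\bar v\|^2\le-\langle g_0,\bar v\rangle$. By (B.1),

$$\rho\|\bar v\|^2\le G+\rho\sqrt G\,\|\bar v\|.$$

Together with (4), this gives $\|v^k\|\le\|\bar v\|+\|\Delta_k\|\le C_2\sqrt G$. In particular, every DUE is fixed.

The error bound, (B.2) and $G\le e/\sigma$ give $e^{1-\vartheta}\le C_3\sqrt G$. By concavity, when $e_t>0$,

$$e_t^\vartheta-e_{t+1}^\vartheta\ge\vartheta e_t^{\vartheta-1}\sigma G_t\ge(\vartheta\sigma/C_3)\sqrt{G_t}.$$

Summing over $t$, the trajectory of class flows has length at most a constant times $e_0^\vartheta$. Both conclusions follow. ∎

## Appendix C. Proof of Proposition 2

Condition (5) implies $0<\delta\le\kappa$. Use Lemma 1(ii) to write $u=\sum_ku^k$ with $u^k\in C(x^k/\hat\gamma)$. Since $\lambda\le\hat\gamma/\gamma$, the vector $\lambda u^k$ lies in $C(x^k/\gamma)$. Using it as a test point in (2) for $v^k$ yields

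$$\langle g_0,v^k\rangle\le\lambda\langle g_0,u^k\rangle+\langle\Delta_k+v^k,\lambda u^k-v^k\rangle.$$

Sum over $k$, and apply (1) with $\|\sum_kv^k\|^2\le m\sum_k\|v^k\|^2$. Maximizing over each $v^k$ then gives

$$\begin{aligned}\frac{Z(x^+)-Z(x)}a&\le-\lambda G+\sum_k\Big[\lambda\langle\Delta_k,u^k\rangle+\langle\lambda u^k-\Delta_k,v^k\rangle-\kappa\|v^k\|^2\Big]\\&\le-\lambda G+\frac1{4\kappa}\sum_k\Big[\lambda^2\|u^k\|^2+\|\Delta_k\|^2+(4\kappa-2)\lambda\langle\Delta_k,u^k\rangle\Big].\end{aligned}$$

We have $\sum_k\|u^k\|^2\le\|u\|^2$ and, by (4), $\sum_k\|\Delta_k\|^2\le B^2\|u\|^2$. By Cauchy–Schwarz, the last sum is at most $\|u\|^2$ times

$$\lambda^2+B^2+|4\kappa-2|\lambda B=(B-\lambda)^2+4\max\{\kappa,1-\kappa\}\lambda B=4\lambda(\kappa-\delta).$$

Since $\|u\|^2\le G$, it follows that $Z(x^+)-Z(x)\le-a\lambda\delta G/\kappa$.

If $\lambda=B$, then (5) says that $\kappa B<\kappa$ and $(1-\kappa)B<\kappa$, which is (6).

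Now assume perfect prediction, so that $B<1$ implies $\lambda=B$. If $\eta\le m^{-3/2}$, then $(m-2)\eta\le\frac12$. For $k<m$ this gives

$$(1+\eta)^k-1\le k\eta(1+\eta)^{k-1}\le k\eta\exp(\tfrac12).$$

Hence $B^2\le\exp(1)/3<1$. Since $m\eta<1$, condition (6) holds. For $m=3$ and $\eta\le1/3$, we have $B^2\le58/81$ and $m\eta\le1$, so (6) holds again. ∎

## Appendix D. Proof of Proposition 3

### D.1 Descent

Put $r=u-v^0$. Since $\hat\gamma=\gamma$, Lemma 1(i) gives $r\in C(x^1/\gamma)$ and $\langle u,v^0\rangle\ge\|v^0\|^2$. We have $\boldsymbol\pi^1=x+au$. Define

$$x'=x+av^0\in\Omega,\qquad s=u-(g_1-g_0),\qquad s'=v^0-(g(x')-g_0).$$

By (1), $s$ and $s'$ are the images of $u$ and $v^0$ under symmetric matrices with spectrum in $[1-\eta,1]$. Hence

$$\|s\|^2\le\langle s,u\rangle,\qquad(1-\eta)\|u\|^2\le\langle s,u\rangle,\qquad\|s'\|^2\le\langle s',v^0\rangle.\tag{D.1}$$

Applying (1) from $x$ to $x'$ and then from $x'$ to $x^+$ gives

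$$\frac{Z(x^+)-Z(x)}a\le\langle g_0,v^0\rangle+\langle g(x'),v^1\rangle+\frac\eta2\big(\|v^0\|^2+\|v^1\|^2\big).$$

Now $g(x')=g_1+s-s'-r$. Using $r$ as a test point in (2) for $v^1$,

$$\langle g(x'),v^1\rangle\le\langle g_1,r\rangle+\langle s-s',v^1\rangle-\|v^1\|^2.$$

Moreover,

$$\begin{aligned}\langle g_0,v^0\rangle+\langle g_1,r\rangle&=-G+\langle u-s,u-v^0\rangle\\&\le-G+\|u\|^2-\|v^0\|^2-\langle s,u\rangle+\langle s,v^0\rangle.\end{aligned}$$

Put $\chi=1-\eta/2$. Combining these inequalities and maximizing over $v^1$ gives

$$\frac{Z(x^+)-Z(x)}a\le-(G-\|u\|^2)-(\langle s,u\rangle-\|s\|^2)+\Psi(\chi),$$

where

$$\Psi(\chi)=-\chi\|v^0\|^2-\|s\|^2+\langle s,v^0\rangle+\frac{\|s-s'\|^2}{4\chi}.$$

Expansion and (D.1) show that

$$\Psi(\tfrac12)=-\tfrac12\|s+s'-v^0\|^2+\|s'\|^2-\langle s',v^0\rangle\le0.$$

Let $\epsilon=\chi-\frac12=(1-\eta)/2$. Since $\|s\|^2\le3\|s'\|^2+\frac32\|s-s'\|^2$ and $\|s'\|\le\|v^0\|$,

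$$\Psi(\chi)\le-\epsilon\|v^0\|^2-\tfrac\epsilon2\|s-s'\|^2\le-\tfrac\epsilon3\|s\|^2.$$

Using (D.1) once more,

$$\frac{Z(x^+)-Z(x)}a\le-(G-\|u\|^2)-\tfrac\epsilon3\langle s,u\rangle\le-\frac{(1-\eta)^2}6G.$$

### D.2 Networks with two routes per OD pair

All our examples have two routes for each OD pair $i$. We use the orthonormal coordinates

$$\xi_i=(x_{1i}-x_{2i})/\sqrt2\in[-D_i,D_i],\qquad D_i=d_i/\sqrt2.$$

Class $k$ has coordinate $\xi_i^k\in[-p^kD_i,p^kD_i]$, and projections act by clipping each coordinate to an interval.

A smooth convex function $f(\xi)$ defines route costs $c=\nabla_xf$, to which a constant can be added to make them positive. These costs satisfy Assumption 1, with $g=\nabla f$ and $L=\max\|\nabla^2f\|$.

### D.3 Sharpness

Take one OD pair with $D_1=1$ and $g(\xi)=(\xi+p^0)/\hat a$. This is realized by two parallel links with slope $1/\hat a$, and $\hat\eta=1$. Put $\xi^0=-p^0$ and $\xi^k=\epsilon p^k$ for $k\ge1$.

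For small $\epsilon>0$ no prediction is clipped. Thus $\boldsymbol\pi^k=-p^0$ and $g_k=0$ for all $k\ge1$, and these classes do not move. Class 0 has $g_0>0$ and is already at its lower endpoint. The state is an MPE. Its aggregate is interior and $g_0\neq0$, so it is not a DUE. ∎

## Appendix E. Proof of Proposition 4

We use the coordinates of Appendix D.2 with three OD pairs.

### E.1 A linear system

Let $S_i$ consist of the highest $n_i$ levels, where $(n_1,n_2,n_3)=(m,\lfloor m/3\rfloor,1)$. For a symmetric matrix $H$, put $T=I-H$. Let $N$ be the matrix whose $i$-th row is the $i$-th row of $\sum_{k\in S_i}T^kH$.

Suppose that $ag(y)=Hy$, that no prediction is clipped, and that exactly the classes in $S_i$ move in coordinate $i$. Then $\boldsymbol\pi^k=T^ky$, and the aggregate obeys $y^+=(I-N)y$.

Choose $H$ with the orthogonal eigenvectors

$$\mathbf 1=(1,1,1),\qquad z=(r,1,-1-r),\qquad\mathbf1\times z,$$

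where $r\in[0,1]$, and with respective eigenvalues $\beta_1,\beta_2,\beta_3$. Take $\beta_2=C'm^{-3/2}$ with $36<C'<C$, and take $0<\beta_1<\beta_2$ and $0\le\beta_3<\beta_2$. Write

$$\det(\mu I-N)=\mu^3-t_1\mu^2+t_2\mu-t_3.$$

The trace $t_1$ is positive. Also $N=\operatorname{diag}(n_i)M_0H$, where row $i$ of $M_0$ is row $i$ of the mean of $T^k$ over $S_i$. For large $m$ we have $\|M_0-I\|\le\sqrt3\,m\beta_2<1$. Hence $t_3>0$ if $\beta_3>0$, and $t_3=0$ if $\beta_3=0$.

Let $s_i(\beta)=\sum_{k\in S_i}(1-\beta)^k$. When $\beta_3=0$, the Cauchy–Binet formula gives $t_2=\beta_1\beta_2\Sigma/(3\|z\|^2)$, where

$$\Sigma=\sum_{i<j}(z_j-z_i)\big[s_i(\beta_1)s_j(\beta_2)z_j-s_j(\beta_1)s_i(\beta_2)z_i\big].$$

Put $\rho_i=s_i(\beta_2)/n_i\in(0,1]$. As $\beta_1\to0$, the sum $\Sigma$ tends to

$$n_1n_2(1-r)(\rho_2-\rho_1r)+n_1(1+2r)\big(\rho_3(1+r)+\rho_1r\big)+n_2(2+r)\big(\rho_3(1+r)+\rho_2\big).$$

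This is positive at $r=1$. The last two terms total at most $12m$.

We have $\rho_1\to1$ and $\rho_1-\rho_2\sim m\beta_2/3$ as $m\to\infty$. At $r_0=(1+\rho_2/\rho_1)/2$, the first term therefore equals

$$-\frac{n_1n_2(\rho_1-\rho_2)^2}{4\rho_1}=-(1+o(1))\frac{C'^2m}{108}.$$

Since $36^2=12\cdot108$, the whole expression is negative at $r_0$ for large $m$.

Fix such an $m$. By continuity, we can fix a small $\beta_1>0$ and then a small $\bar\beta>0$ so that, for all $\beta_3\in[0,\bar\beta]$,

$$t_2<0\ \text{ at }r=r_0,\qquad t_2>0\ \text{ at }r=1.\tag{E.1}$$

### E.2 Instability

At $r=r_0$ and $\beta_3=0$, the matrix $N$ has a simple negative eigenvalue. It persists for small $\beta_3>0$. We thus obtain a positive definite $H$ and a real vector $v\ne0$ with $Nv=-\mu v$ and $\mu>0$.

Take $D_i=1$ and arbitrary proportions. For $k\in S_i$, put $\xi_i^k=0$. For $k\notin S_i$, put $\xi_i^k=-p^k$ if $(T^kHv)_i\ge0$, and $\xi_i^k=p^k$ otherwise. The aggregate $\xi^*$ is interior, because class $m-1$ is at $0$. With $ag(\xi)=H(\xi-\xi^*)$, this state is a DUE.

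Perturb class $m-1$ by $\epsilon v$ with $\epsilon>0$. We claim that the aggregate on day $t$ is $\xi^*+\epsilon(1+\mu)^tv$, as long as $\epsilon(1+\mu)^t$ is below a constant independent of $\epsilon$. This follows by induction from three observations:

- The predictions are not clipped.
- The classes outside $S_i$ push against their endpoints and stay there.
- The classes in $S_i$ have moved only $O(\epsilon(1+\mu)^t)$ in total, so they are not clipped.

The aggregate therefore reaches a distance from $\xi^*$ that does not shrink with $\epsilon$. This proves (i).

### E.3 A periodic orbit

Let $\omega=\exp(2\pi\mathrm i/\tau)$ for a large integer $\tau$, and put $\epsilon=|1-\omega|^2$. On the rectangle $(r,\beta_3)\in[r_0,1]\times[0,\bar\beta]$, consider

$$F_1=t_2-\epsilon(1+t_1-\epsilon),\qquad F_2=t_3-\epsilon(t_1-\epsilon).$$

For small $\epsilon$, (E.1) shows that $F_1$ has opposite signs on the sides $r=r_0$ and $r=1$. Also $F_2<0$ on $\beta_3=0$ and $F_2>0$ on $\beta_3=\bar\beta$. The Poincaré–Miranda theorem gives a common zero, which must have $\beta_3>0$. At this zero,

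$$\det(\mu I-N)=(\mu^2-\epsilon\mu+\epsilon)(\mu-t_1+\epsilon).$$

Hence $I-N$ has an eigenvector $v$ with eigenvalue $\omega$. For $\zeta\in\mathbb C$, the sequence $y_t=\operatorname{Re}(\zeta\omega^tv)$ is a $\tau$-periodic orbit of $I-N$ with mean zero.

The spectrum of $T$ lies in $(0,1)$. The complex vectors $\omega^tT^kv$, for $0\le t<\tau$ and $0\le k<m$, are therefore distinct and nonzero. By choosing $\zeta$ outside finitely many lines, we make the real points $T^ky_t$ distinct and nonzero as well.

Let $M$ be large and take $D=(M^7,M^5,M^3)$. Put $p^k=M^{-6}$ outside $S_2$ and $p^k=M^{-4}$ on $S_2\setminus S_3$. Give the remaining share to class $m-1$. Then

$$p^kD_i\ge M\ \ (k\in S_i),\qquad p^kD_i\le1/M\ \ (k\notin S_i),\qquad q_k^hD_i\ge M/m.$$

We first prescribe $ag_k=HT^ky_t$ on day $t$, and find periodic class flows that respond to these values.

- For $k\in S_i$, start from $\xi_i^k=y_{0,i}/n_i$. For large $M$ these coordinates are never clipped. They are $\tau$-periodic and sum to $y_{t,i}$.
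- For $k\notin S_i$, the composition of the $\tau$ prescribed updates maps $[-p^kD_i,p^kD_i]$ continuously into itself. Start from a fixed point of this composition.

The resulting aggregate is $y_t+\delta_t$, where $\delta_t$ is $\tau$-periodic and of size $O(1/M)$.

It remains to find a cost function that produces the prescribed values. Fix a smooth bump function $\psi$ that equals $1$ near the origin. Choose its support small enough that its translates to the points $T^ky_t$ are disjoint and avoid the origin. Define

$$af(\xi)=\tfrac12\langle\xi,H\xi\rangle-\sum_{t=0}^{\tau-1}\sum_{k=0}^{m-1}\psi(\xi-T^ky_t)\langle H\delta_t,\xi\rangle.$$

Its Hessian is $H+O(1/M)$ uniformly. For large $M$, the function $f$ is therefore strongly convex with minimizer $0$, and $\eta\le Cm^{-3/2}$. Moreover,

$$a\nabla f(T^ky_t+\delta_t)=HT^ky_t.$$

No prediction is clipped, since $q_k^hD_i\ge M/m$. Induction on $k$ gives $\boldsymbol\pi^k=T^ky_t+\delta_t$, so the prescribed values are the actual ones. The aggregate $y_t+\delta_t$ is nonconstant for large $M$. This proves (ii). ∎

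## Appendix F. Proof of Proposition 5

### F.1 A maximal inequality

**Lemma F.1.** Let $0\le\sigma_0\le\dots\le\sigma_{m-1}\le1$. Suppose that vectors $X_0=0,X_1,\dots,X_{m-1}$ satisfy

$$\|X_l-X_k\|\le\sqrt{\sigma_l-\sigma_k}+(l-k)/m\qquad(k<l).$$

Then $\|\max_k|X_k|\|\le\pi^{-1}\ln m+O(1)$, where the implied constant is absolute.

*Proof.* Every $X_k$ has norm at most $2$. Extend the sequence to period $n=2m$ by returning linearly from $X_{m-1}$ to $0$ in $m+1$ steps. Give the original step $j\to j+1$ the mass $\mu_j=\sigma_{j+1}-\sigma_j$, and give the new steps mass zero.

A window of $h\le m$ consecutive steps meets the original steps in at most one run. Hence

$$\|X_{j+h}-X_j\|\le\sqrt{\mu_j+\dots+\mu_{j+h-1}}+2h/m.$$

By Minkowski's inequality,

$$E_h:=\sum_{j\bmod n}\|X_{j+h}-X_j\|^2\le h\big(1+\sqrt{8h/m}\big)^2\qquad(h\le m).$$

Write $X_j=\sum_{r=0}^{n-1}\hat X_r\exp(2\pi\mathrm irj/n)$. Then $E_h=4n\sum_r\sin^2(\pi rh/n)\|\hat X_r\|^2$. Parseval's identity for the indicator of $r$ consecutive residues gives

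$$\sum_{h=1}^{n-1}\frac{\sin^2(\pi rh/n)}{\sin^2(\pi h/n)}=r(n-r).$$

We have $E_h=E_{n-h}$, and $\sin^{-2}t=t^{-2}+O(1)$ on $(0,\pi/2]$. Therefore

$$\sum_rr(n-r)\|\hat X_r\|^2=\frac1{4n}\sum_{h=1}^{n-1}\frac{E_h}{\sin^2(\pi h/n)}\le\frac n{2\pi^2}(\ln m+O(1)).$$

Also $\sum_{r=1}^{n-1}1/(r(n-r))=(2/n)(\ln m+O(1))$. Cauchy–Schwarz in each coordinate now gives

$$\big\|\max_j|X_j-\hat X_0|\big\|\le\pi^{-1}(\ln m+O(1)).$$

Finally, $\|\hat X_0\|\le2$. ∎

### F.2 Lower bound on the threshold

Consider an MPE with $u\neq0$. Since $v^k=0$, inequality (2) gives $\langle g_k,v\rangle\ge0$ on $C(x^k/\gamma)$. By scaling, the same holds on $C(x^k/\hat\gamma)$. With the decomposition of Lemma 1(ii),

$$\|u\|^2\le-\sum_k\langle g_0,u^k\rangle\le\sum_k\langle\Delta_k,u^k\rangle\le\big\|\max_k|\Delta_k|\big\|\,\|u\|.\tag{F.1}$$

Put

$$\nu=(1+\hat\eta)^m\|u\|,\qquad V_{h,k}=\Pi_{q_k^hx/\hat\gamma}(-g_h),\qquad U_k=\sum_{h<k}V_{h,k}.$$

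By (4) and Lemma 1, $\|V_{h,k}\|\le\nu$ and $\|\max_k|U_k|\|\le5m\nu$.

The belief $q_k^h$ decreases with $k$. By Lemma 1(i), the numbers

$$\sigma_k=\frac1{m\nu^2}\sum_{h<k}\big(\|V_{h,h+1}\|^2-\|V_{h,k}\|^2\big)$$

are nondecreasing and lie in $[0,1]$. For $k<l$, the same lemma and Cauchy–Schwarz give

$$\|U_l-U_k\|\le\sum_{h<k}\|V_{h,l}-V_{h,k}\|+(l-k)\nu\le m\nu\Big(\sqrt{\sigma_l-\sigma_k}+\frac{l-k}m\Big).$$

Let $Y_k=2\Delta_k/\hat\eta-U_k$. By (1), $Y_l-Y_k=(2H/L-I)(U_l-U_k)$ for some $0\preceq H\preceq LI$. Hence $\|Y_l-Y_k\|\le\|U_l-U_k\|$, and Lemma F.1 applies to $Y_k/(m\nu)$.

Substituting $\Delta_k=\frac{\hat\eta}2(U_k+Y_k)$ into (F.1) gives

$$1\le\frac{m\hat\eta}2(1+\hat\eta)^m\Big(\frac{\ln m}\pi+O(1)\Big).$$

If $\hat\eta\le2\pi/(m\ln m)$, then $(1+\hat\eta)^m=1+O(1/\ln m)$. In every case, therefore, $\hat\eta\ge(2\pi-o(1))/(m\ln m)$.

### F.3 Upper bound on the threshold

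Fix $\varepsilon>0$ and any behavioral parameters. For large $m$, put

$$\ell=\ln m,\qquad \beta=\frac{2\pi(1+\varepsilon)}{m\ell},\qquad b=\lfloor m/\ell^{10}\rfloor,\qquad b'=\lceil\ell^6\rceil,\qquad n=4bb'.$$

Then $n=O(m/\ell^4)$ and $\ln b\sim\ell$. We construct a network with $n$ OD pairs, as in Appendix D.2, that has $\hat\eta\le\beta$ and a non-DUE MPE. Let $z_j\in\mathbb R^n$ be the indicator vector of $\{j,\dots,n\}$, with $z_{n+1}=0$.

**Step 1: the cost matrix.** Define the symmetric $n\times n$ matrix

$$A_{ij}=\frac1{\pi(i+j-n-\frac12)}.$$

Reversing its columns gives a Toeplitz matrix whose entries are Fourier coefficients of the unimodular function $\mathrm i\exp(-\mathrm it/2)$ on $(0,2\pi)$. Hence $\|A\|\le1$. Its absolute row sums are $O(\ell)$. For $b<i\le n-b$, comparison with harmonic sums gives

$$(Az_{n+1-i})_i\ge(1-o(1))\ell/\pi,\qquad|(A\mathbf1)_i|=O(\ln\ell).$$

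The remaining $2b$ rows need a correction. Split the columns into $2b$ consecutive blocks of length $2b'$, and assign one block to each of these rows. In such a row, let the matrix $E$ equal $-\ell^2/b'$ on the first half of its block and $+\ell^2/b'$ on the second half. All other entries of $E$ are zero.

Then $E\mathbf1=0$ and $\|E\|=\ell^2\sqrt{2/b'}=o(1)$. Each row of $E^T$ has one nonzero entry, of size $o(1)$. Put

$$F=\frac{A+E+E^T}{1+2\|E\|},\qquad J=I-\frac{\mathbf1\mathbf1^T}n,\qquad H=\frac\beta2J(I+F)J.$$

We have $0\preceq H\preceq\beta I$ and $H\mathbf1=0$. The maximum absolute row sum satisfies $\|H\|_\infty=O(\ell/m)$. Expanding the factors $J$ and using $\|F\|\le1$ gives

$$\tfrac2\beta(Hz_j)_i\ge(Fz_j)_i-|(F\mathbf1)_i|-2.$$

For $b<i\le n-b$, choose $j=n+1-i$. For any other row, let $j$ be the first column of the second half of its block, so that $(Ez_j)_i=\ell^2$. In both cases we obtain, uniformly in $i$,

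$$\max_{j\le n}(Hz_j)_i\ge(1+\varepsilon-o(1))/m.\tag{F.2}$$

**Step 2: the predictions.** Let $m'=m-n-1$. Choose the proportions so that

$$p^0=\dots=p^{m'-1},\qquad\sum_{h<m'+j-1}p^h=m^{j-1}m'p^0\quad(1\le j\le n+1),\qquad p^{m-1}=1-\epsilon.$$

The beliefs $q_k^h$ do not depend on $\epsilon\in(0,1)$. Put $s_i=m'm^{i-1}$ and define recursively

$$U_{k,i}=-\sum_{h<k}\min\{g_{h,i},\,q_k^hs_i\},\qquad g_k=\mathbf1+HU_k.\tag{F.3}$$

For $k\le m'$, we get $U_k=-k\mathbf1$ and $g_k=\mathbf1$.

For $k=m'+j-1$, the terms with $h<m'$ contribute $-m'\min\{1,m^{i-j}\}$ to $U_{k,i}$. With $R=\max_k\|g_k\|_\infty$, it follows that

$$\|U_k+m'z_j\|_\infty\le1+nR.$$

Thus $R\le1+\|H\|_\infty(m+nR)$. Since $n\|H\|_\infty=O(\ell^{-3})$, we obtain $R=O(\ell)$ and then

$$g_{m'+j-1}=\mathbf1-m'Hz_j+O(\ell^{-2})$$

in the maximum norm. By (F.2), every coordinate $i$ has a level $k$ with $g_{k,i}<0$. Taking $j=n+1$ shows that all entries of $g_{m-1}$ are positive.

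**Step 3: the fixed point.** Put

$$\phi_i=\sum_{k:\,g_{k,i}<0}p^k\in(0,\epsilon],\qquad D_i=\frac{\hat\gamma s_i}{2\phi_i}.$$

Set $\xi_i^k=p^kD_i$ if $g_{k,i}<0$, and $\xi_i^k=-p^kD_i$ otherwise. The aggregate is the interior point $\xi_i^\circ=-D_i+\hat\gamma s_i$. Define the affine cost

$$g(\xi)=\mathbf1+H(\xi-\xi^\circ)/\hat a,$$

for which $\hat\eta\le\beta$.

At this state, the prediction in (3) clips $-g_{h,i}$ to the interval

$$\big[-q_k^hs_i,\;q_k^hs_i(1/\phi_i-1)\big].$$

For small $\epsilon$ the upper limit is inactive, so (F.3) gives the actual predicted costs. Every class is at an endpoint that is optimal for its predicted cost, and the state is an MPE. Its aggregate is interior and $g_0=\mathbf1\neq0$, so it is not a DUE. Since $\varepsilon$ was arbitrary, the proposition follows. ∎

## Appendix G. Proof of Proposition 6

Within an OD pair, a zero-sum vector $v$ satisfies

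$$\sum_rv_r^2/x_r\ge\|v\|_1^2/d_w\ge2\|v\|^2/d_w.$$

Hence $S$ is $\mu$-strongly convex on $\Omega$, with $\mu=2/(\theta\max_wd_w)=L/\Lambda$.

Let $\varphi(y)=\langle g_0,y\rangle+S(y)$, $R=\max_k\|y_k-x\|$ and $b=\hat\alpha\Lambda<\frac12$. The loading $y_k$ minimizes $\varphi+\langle\Delta_k,\cdot\rangle$ on $\Omega$, and $\|\Delta_k\|\le L\hat\alpha R=\mu bR$. Strong convexity gives

$$\|y_k-y_0\|\le bR,\qquad\varphi(y_k)-\varphi(y_0)\le\tfrac\mu2b^2R^2.$$

It also gives

$$W:=\varphi(x)-\varphi(y_0)\ge\tfrac\mu2\|x-y_0\|^2\ge\tfrac\mu2(1-b)^2R^2.$$

By (1) and the convexity of $S$,

$$\begin{aligned}V(x^+)-V(x)&\le\alpha\sum_kp^k\big(\varphi(y_k)-\varphi(x)\big)+\tfrac L2\alpha^2R^2\\&\le-\alpha W\Big(1-\frac{b^2+\alpha\Lambda}{(1-b)^2}\Big)\le-\alpha\varrho W.\end{aligned}$$

Convexity of $Z$ gives $W\ge V(x)-V(x^\star)$, which proves the stated contraction.

Each $y_k$ is a Lipschitz function of $x$ and equals $x^\star$ when $x=x^\star$. The identity

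$$x^{k,+}-p^kx^\star=(1-\alpha)(x^k-p^kx^\star)+\alpha p^k(y_k-x^\star)$$

then transfers stability and convergence from the aggregate to the class flows. ∎
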